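\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\prob}{\mathrm{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Yt}{\widetilde{Y}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Kernel Machines Are Minimax Optimal\\ Under Dependent Missingness}
\author{Claude}
\date{Autonomous unpublished manuscript}

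\begin{document}
\maketitle

\begin{abstract}
When responses are missing through a survey design, the missingness indicators are dependent, and often only their first two moments are under control. We determine what can be learned in this situation. For every bounded symmetric convex regression model, every seminorm loss, and all observation probabilities up to one half, the minimax risk equals the oracle bound of the best doubly-robust kernel machine, up to a universal constant. The lower bound already holds for pairwise independent indicators, and a version of it holds for a design that is completely known. In classification with an arbitrary symmetric class, the same quantity determines the minimax excess risk up to a logarithm for proper learners, and up to squaring for all learners. Consequently, the advantages of sparse regression, spatial adaptation and empirical risk minimization over kernel machines disappear under pairwise independence. The main tool is a construction of distributions with prescribed pairwise marginals under an operator-norm condition.
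\end{abstract}

\section{Introduction}\label{sec:intro}

We study supervised learning when some responses are missing and the missingness indicators of different units are dependent. Such dependence is usual when responses are missing by design. In the Los Angeles homeless count \citep{KB10}, for example, covariates are known for every census tract, but counts are known only for a stratified spatial sample of tracts. Motivated by this survey, \citet{LG18} introduced weighted-complete-case and doubly-robust kernel machines and proved oracle inequalities for them. Their theory treats the units as independent. It also does not say whether a kernel machine is the right method for such data, or only a convenient one.

With independent units, other methods can be far better. The lasso handles exponentially many covariates. Wavelet thresholding beats every linear smoother on functions of bounded variation. Empirical risk minimization learns a linear classifier from a number of responses proportional to the dimension. These gains rest on exponential tail bounds, and thus on the joint law of all the indicators. Survey theory rests on much less. The mean and variance of a weighted total depend only on the first- and second-order inclusion probabilities, and assumptions on a design are commonly stated in those terms \citep{BO17}. We ask what can be learned when only these two orders are controlled.

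We first show that doubly-robust kernel machines need nothing more. Suppose that unit $i$ has covariate $x_i$ and is observed with probability $\pi_i$. The risk of the machine with kernel $k$ and regularization parameter $\lambda$ is then bounded by a constant multiple of
\begin{equation}\label{eq:intro}
\text{approximation error}(k,\lambda)+\frac{1}{4\lambda n^2}\sum_{i=1}^n\frac{k(x_i,x_i)}{\pi_i}.
\end{equation}

Our main result is the converse. \emph{The infimum of \eqref{eq:intro} over $k$ and $\lambda$ is the minimax risk over all estimators, up to a universal constant.} This holds at every sample size, for every symmetric convex model and every seminorm, with no smoothness, entropy or positivity-constant assumption. In general the optimal machine uses the model as a constraint. For quadratic loss, equal probabilities and orthosymmetric models, the closed-form least-squares machine of \citet{LG18} is already optimal. The lower bound uses mechanisms under which any two units have exactly the law that they have in the independent model. We also prove it for a design that is fixed in advance and fully disclosed.

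To illustrate the result, let $m$ be the expected number of observed responses. Regression over the $\ell_1$ ball in $p$ orthogonal covariates has minimax risk of order $\min(1,p/m)$, so sparsity is of no help. For functions of bounded variation the rate $m^{-2/3}$ becomes $m^{-1/2}$, which is the rate of linear smoothers. For linear classifiers in dimension $d$, no learner has excess risk of smaller order than $1/\log m$ until $m$ is exponential in $d$.

The lower bound has two steps. By duality, the failure of all kernels produces a random regression function that is large in the loss but has small variance in every fixed direction. The missing mechanism can then make the observed responses look as if a second, independent copy of this function had been added to the true one. The difficulty is to do this while leaving all second-order inclusion probabilities exactly unchanged. Theorem~\ref{thm:realize} resolves this difficulty.

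Earlier work on learning from dependent samples mostly gives upper bounds. \citet{SHS09} prove consistency of support vector machines for dependent observations, and \citet{CA22} show that minimum kernel-distance estimators tolerate dependence. Our upper bounds use the same kind of Hilbert-space argument. \citet{CBP16} obtain learning rates from survey samples, with rejective sampling as the basic case. \citet{BLR17} prove functional limit theorems under conditions on correlations up to order four. \citet{HW21} prove uniform limit theorems in a superpopulation model with independent study variables.

The closest optimality results concern linear estimators. \citet{DLM90} show that they are nearly minimax in Gaussian noise over quadratically convex orthosymmetric sets. \citet{JN18} allow any noise with bounded covariance, and prove optimality up to a logarithm when the model and the dual unit ball of the loss are spectratopes. Their lower bound uses Gaussian noise, for which some restriction on the model is unavoidable. We use the dependence itself, and this removes the restriction. In a different problem, \citet{ENU20} show that factorization norms, which resemble \eqref{eq:intro}, approximately characterize learning under noninteractive local privacy. The device of adding a second copy of the signal is the symmetrization argument for arbitrarily varying channels \citep{CN88}.

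Section~\ref{sec:prelim} fixes the notation and the sampling models. The kernel machines are defined in Section~\ref{sec:km}. Section~\ref{sec:res} states the oracle inequalities and the matching lower bounds, and Section~\ref{sec:ex} works out three examples. Section~\ref{sec:disc} discusses limitations. Proofs are collected in the Appendix.

\section{Preliminaries}\label{sec:prelim}

There are $n\ge2$ units with distinct covariates $x_1,\dots,x_n$, which are always observed and are treated as fixed. We identify a function $f$ with the vector $(f(x_1),\dots,f(x_n))$, and write
\[
\langle u,v\rangle=\frac1n\sum_{i=1}^n u_iv_i,\qquad \|u\|_2^2=\langle u,u\rangle,\qquad \|u\|_1=\frac1n\sum_{i=1}^n|u_i|.
\]
For symmetric matrices, $B\preceq C$ means that $C-B$ is positive semidefinite. The letter $c$ denotes a positive universal constant.

Unit $i$ has a response $Y_i\in[-1,1]$ with mean $\theta_i$, and an indicator $M_i$ that equals one when $Y_i$ is observed. The data are $(M_i,M_iY_i)_{i\le n}$. The propensity scores are $\pi_i\in(0,1]$. We put $\Pi=\diag(\pi_1,\dots,\pi_n)$ and $m=\sum_i\pi_i$. All upper bounds hold under the following assumption.

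\begin{assumption}\label{as:two}
The responses are uncorrelated. For some $\kappa\ge1$, almost surely,
\[
\E(M\mid Y)=\pi,\qquad \Cov(M\mid Y)\preceq\kappa\Pi .
\]
\end{assumption}

The covariance bound holds with $\kappa=1$ for pairwise independent indicators. It holds with $\kappa=2$ for nonpositively correlated indicators, as in stratified sampling. It also holds for independent clusters of at most $\kappa$ units.

All lower bounds hold in each of the following two settings. Both satisfy Assumption~\ref{as:two} with $\kappa=1$, and in both the estimators may be randomized.

\begin{description}
\item[Setting A (unknown higher-order dependence).] The $\pi_i$ are known and at most $1/2$. The responses are independent and take values in $\{-1,1\}$. Given $Y$, the indicators are pairwise independent with $\prob(M_i=1\mid Y)=\pi_i$. The \emph{minimax risk} over a set $\Theta$ is the infimum over estimators of the largest expected loss over all such laws with $\theta\in\Theta$.

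\item[Setting B (known design).] Each unit is a stratum, represented by a cube $[0,1]^J$ with the uniform measure. It carries a fixed measurable response surface $y_i:[0,1]^J\to\{-1,1\}$ with average $\theta_i$. A design is a joint law of locations $U_1,\dots,U_n$ that are uniform and pairwise independent. We observe $U_i$ and $Y_i=y_i(U_i)$, and the responses at all other locations are missing. The \emph{minimax risk} is
\[
\sup_{J,\ \text{design}}\ \ \inf_{\text{estimator}}\ \ \sup_{y:\ \theta\in\Theta}\ \text{expected loss}.
\]
In this setting all formulas are read with $M_i=\pi_i=1$.
\end{description}

In Setting A, any two units are independent and missing at random, as in \citet{LG18}. Only the higher-order dependence among the indicators is unknown, and it may involve the responses. In Setting B, the mechanism does not depend on the responses at all, and the estimator knows it completely.

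Finally, let $k$ be a positive semidefinite kernel with reproducing kernel Hilbert space $\HH$ and Gram matrix $K=(k(x_i,x_j))$. For $v\in\mathbb{R}^n$ put
\[
Tv=\frac1n\sum_{i=1}^nv_ik(x_i,\cdot).
\]
Then $\langle v,g\rangle=\langle Tv,g\rangle_{\HH}$ for $g\in\HH$, and $\|Tv\|_{\HH}^2=v^{\top}Kv/n^2$. Since the covariates are distinct, every positive semidefinite matrix is the Gram matrix of some kernel.

\section{Kernel machines with dependent missing responses}\label{sec:km}

\subsection{Doubly-robust kernel machines}

Let $\widehat\pi_i\in(0,1]$ and $\widehat\mu_i\in[-1,1]$ be working values for $\pi_i$ and $\theta_i$. We treat them as nonrandom, which covers values fitted on independent data. The choice $\widehat\mu=0$ is allowed. Following \citet{RRZ94}, define the pseudo-responses
\[
\Yt_i=\widehat\mu_i+\frac{M_i(Y_i-\widehat\mu_i)}{\widehat\pi_i}.
\]

\begin{lemma}\label{lem:pseudo}
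Let Assumption~\ref{as:two} hold, and put $w=\max_i\pi_i/\widehat\pi_i$ and $\beta_i=(\pi_i/\widehat\pi_i-1)(\theta_i-\widehat\mu_i)$. Then
\[
\E\Yt=\theta+\beta,\qquad \Cov(\Yt)\preceq5\kappa w^2\Pi^{-1}.
\]
\end{lemma}

\begin{proof}
We have $\E(\Yt_i\mid Y)=\widehat\mu_i+(\pi_i/\widehat\pi_i)(Y_i-\widehat\mu_i)$. This gives the mean, and shows that $\E(\Yt\mid Y)$ has covariance at most $w^2I\preceq w^2\Pi^{-1}$. Also $\Cov(\Yt\mid Y)\preceq4\kappa\diag(\pi_i/\widehat\pi_i^2)\preceq4\kappa w^2\Pi^{-1}$. Add the two bounds.
\end{proof}

Consider a loss $L(y,t)=\varphi(t)-yt$ with $\varphi:\mathbb{R}\to\mathbb{R}$ convex, and its risk
\[
R_L(g)=\frac1n\sum_{i=1}^n\{\varphi(g(x_i))-\theta_ig(x_i)\}.
\]
For such a loss, the augmented loss of \citet{LG18} is $L(\Yt_i,t)$, which is convex in $t$. The doubly-robust kernel machine is
\begin{equation}\label{eq:dr}
\widehat f=\argmin_{g\in\HH}\ \lambda\|g\|_{\HH}^2+\frac1n\sum_{i=1}^nL(\Yt_i,g(x_i)).
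\end{equation}
The choice $\varphi(t)=t^2/2$ gives their least-squares machine, $\widehat f=K(K+2n\lambda I)^{-1}\Yt$. The choice $\varphi(t)=\max(1,|t|)$ gives a loss that agrees with the hinge loss on $[-1,1]$. We call the resulting estimator the doubly-robust SVM.

\subsection{Constrained kernel machines}

When $\theta$ is known to lie in a closed convex set $\Theta\subset[-1,1]^n$, we use
\begin{equation}\label{eq:con}
\widehat\theta\in\argmin_{t\in\Theta}\ \|T(\Yt-t)\|_{\HH}^2=\argmin_{t\in\Theta}\ (\Yt-t)^{\top}K(\Yt-t).
\end{equation}
This is the dual of the problem of minimizing $\lambda\|g\|_{\HH}^2+\max_{t\in\Theta}\langle t,g\rangle-\langle\Yt,g\rangle$ over $\HH$. If nothing is assumed about $\theta$, then $\Theta=[-1,1]^n$, and \eqref{eq:con} is the box-constrained dual of \eqref{eq:dr} with $\varphi(t)=|t|$. In that case $\widehat\theta$ can be viewed as a vector of imputed responses.

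\section{Theoretical results}\label{sec:res}

\subsection{Conditions and errors}

An estimate $a$ of $\theta$ incurs the loss $\ell(a-\theta)$.

\begin{condition}\label{cond:model}
The model $\Theta\subset[-1,1]^n$ is nonempty, closed and convex, and $\Theta=-\Theta$. The loss $\ell$ is a seminorm on $\mathbb{R}^n$ or the square of a seminorm.
\end{condition}

Two cases are of main interest. In \emph{regression}, $\ell=\|\cdot\|_2^2$ gives the excess quadratic risk.

In \emph{classification}, $\Theta=[-1,1]^n$, and $\FF\subset[-1,1]^n$ is any nonempty closed class with $\FF=-\FF$. A vector $h\in[-1,1]^n$ is a possibly randomized classifier, with misclassification risk $R(h)=(1-\langle\theta,h\rangle)/2$. We take $\ell$ to be
\[
\|v\|_{\FF}=\max_{f\in\FF}\langle v,f\rangle .
\]
Then $\ell(a-\theta)/2$ is the largest error in the risks of the members of $\FF$ when they are computed from $a$.

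Define the approximation error, the variance term and the estimation error by
\[
A(k,\lambda)=\max_{v\in\Theta}\Big\{\ell(v)-\frac{\|Tv\|_{\HH}^2}{4\lambda}\Big\},\qquad
V(k)=\frac1{n^2}\sum_{i=1}^n\frac{k(x_i,x_i)}{\pi_i},\qquad
Err=\|T(\Yt-\theta)\|_{\HH}^2 .
\]
Note that $A(k,\lambda)\ge0$. The \emph{optimal kernel bound} is
\begin{equation}\label{eq:Phi}
\Phi=\inf_{k,\ \lambda>0}\Big\{A(k,\lambda)+\frac{V(k)}{4\lambda}\Big\}.
\end{equation}
In classification we denote it by $\Phi_{\FF}$.

Call a random vector $\xi$ \emph{admissible} if it takes finitely many values, all in $\Theta$, has the same law as $-\xi$, and satisfies $\E\xi\xi^{\top}\preceq\Pi^{-1}$. If all $\pi_i$ are equal, the last requirement reads
\begin{equation}\label{eq:adm}
\E\langle\xi,f\rangle^2\le\|f\|_2^2/m\qquad\text{for all }f\in\mathbb{R}^n .
\end{equation}

\begin{lemma}\label{lem:dual}
Under Condition~\ref{cond:model}, the infimum in \eqref{eq:Phi} is attained, and
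\[
\Phi=\max\{\E\,\ell(\xi):\ \xi\text{ admissible}\}.
\]
In classification,
\begin{equation}\label{eq:A2}
A(k,\lambda)=\max_{f\in\FF}\ \min_{g\in\HH}\ \big\{\lambda\|g\|_{\HH}^2+\|f-g\|_1\big\}.
\end{equation}
\end{lemma}

The right side of \eqref{eq:A2} is the familiar approximation error of kernel machines \citep[Chapter~5]{SC08}, for the absolute loss and the worst target in $\FF$. We call a minimizer in \eqref{eq:Phi} an \emph{optimal pair} $(k,\lambda)$. It depends only on $\Theta$, $\ell$ and $\pi$.

\subsection{Oracle inequalities}

\begin{theorem}\label{thm:oracle}
Let Assumption~\ref{as:two} hold, and fix $k$ and $\lambda>0$.
\begin{enumerate}
\item[(a)] The machine \eqref{eq:dr} satisfies
\[
\lambda\|\widehat f\|_{\HH}^2+R_L(\widehat f)\le\inf_{g\in\HH}\big\{\lambda\|g\|_{\HH}^2+R_L(g)\big\}+\frac{Err}{4\lambda}.
\]
\item[(b)] If Condition~\ref{cond:model} holds and $\theta\in\Theta$, the machine \eqref{eq:con} satisfies
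\[
\ell(\widehat\theta-\theta)\le4A(k,\lambda)+\frac{Err}{4\lambda}.
\]
\item[(c)] $\E(Err)\le5\kappa w^2V(k)+\|T\beta\|_{\HH}^2$.
\end{enumerate}
\end{theorem}

The bias $\beta$ vanishes if either $\widehat\pi=\pi$ or $\widehat\mu=\theta$, so double robustness is retained under dependence. From now on we take $\widehat\pi=\pi$.

\subsection{Minimax optimality}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let Condition~\ref{cond:model} hold.
\begin{enumerate}
\item[(a)] With an optimal kernel, the machine \eqref{eq:con} satisfies $\E\,\ell(\widehat\theta-\theta)\le5\kappa\Phi$ for every $\theta\in\Theta$ and every law that obeys Assumption~\ref{as:two}.
\item[(b)] In each of Settings A and B, the minimax risk $\mathcal{R}$ over $\Theta$ for the loss $\ell$ satisfies
\[
c\,\Phi\le\mathcal{R}\le5\Phi .
\]
\end{enumerate}
The constant $c$ does not depend on $n$, $\pi$, $\Theta$ or $\ell$.
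\end{theorem}

For many regression models the constraint in \eqref{eq:con} can be dropped. Let $e_1,\dots,e_n$ be orthonormal for $\langle\cdot,\cdot\rangle$. The model $\Theta$ is \emph{orthosymmetric} if it is invariant under sign changes of the coefficients $\langle\theta,e_j\rangle$. Let $\mathcal{Q}$ be the convex hull of the vectors $(\langle\theta,e_j\rangle^2)_{j\le n}$, $\theta\in\Theta$.

\begin{corollary}\label{cor:ls}
Let Condition~\ref{cond:model} hold with $\ell=\|\cdot\|_2^2$. Let $\Theta$ be orthosymmetric and let all $\pi_i$ be equal. Then
\[
\Phi=\max_{\tau\in\mathcal{Q}}\sum_{j=1}^n\min(\tau_j,1/m).
\]
Under Assumption~\ref{as:two}, a least-squares doubly-robust kernel machine has risk at most $5\kappa\Phi$ on $\Theta$. It is therefore minimax among all estimators, up to a universal constant, in Settings A and B.
\end{corollary}

Unlike in Gaussian noise \citep{DLM90}, quadratic convexity is not required.

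\subsection{Classification}

The excess risk of a classifier $h$ is
\[
\mathcal{E}(h)=R(h)-\min_{f\in\FF}R(f)=\tfrac12\big\{\|\theta\|_{\FF}-\langle\theta,h\rangle\big\}.
\]
A learner is \emph{proper} if its output lies in $\FF$. Other learners may have negative excess risk, so we use the loss $\mathcal{E}_+=\max(\mathcal{E},0)$.

\begin{theorem}\label{thm:class}
Let $\FF=-\FF$ be a nonempty closed subset of $[-1,1]^n$, and let $\Theta=[-1,1]^n$.
\begin{enumerate}
\item[(a)] Let Assumption~\ref{as:two} hold and use an optimal pair $(k,\lambda)$. The doubly-robust SVM, clipped to $[-1,1]$, has $\E\,\mathcal{E}_+\le5\kappa\Phi_{\FF}$. So does the proper learner that maximizes $\langle\widehat\theta,f\rangle$ over $\FF$.
\item[(b)] In Settings A and B, the minimax risk among proper learners is at least $c\,\Phi_{\FF}/\log n$.
\item[(c)] In Settings A and B, the minimax risk among all learners is at least $c\,\Phi_{\FF}^2$.
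\end{enumerate}
\end{theorem}

Thus, if any method learns $\FF$ to accuracy $\varepsilon$, then an SVM learns it to accuracy $O(\sqrt\varepsilon)$ from the same data.

\begin{remark}
The square in (c) cannot be removed. Take Setting A with $\pi_i=1/2$ and $\FF=[-\varepsilon,\varepsilon]^n$. Independent signs are admissible, so $\Phi_{\FF}=\varepsilon$. For $h_i=M_iY_i$, the variable $\langle\theta,h\rangle$ has mean $\|\theta\|_2^2/2$ and variance at most $1/n$, while $\|\theta\|_{\FF}\le\varepsilon\|\theta\|_2$. Hence $2\E\,\mathcal{E}_+(h)\le\varepsilon^2/2+n^{-1/2}$.
\end{remark}

Let $d_r(\FF)$ be the Kolmogorov width of $\FF$. This is the infimum, over linear spaces $G$ of dimension at most $r$, of $\max_{f\in\FF}\min_{g\in G}\|f-g\|_1$.

\begin{corollary}\label{cor:width}
If all $\pi_i$ are equal, then $\Phi_{\FF}\ge d_{\lfloor m\rfloor}(\FF)$. Hence, in Setting A, the minimax risk for the loss $\|\cdot\|_{\FF}$ is at least $c\,d_{\lfloor m\rfloor}(\FF)$, and the minimax risk for $\mathcal{E}_+$ is at least $c\,d_{\lfloor m\rfloor}(\FF)^2$.
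\end{corollary}

Widths are the classical tool for showing that methods with fixed features are inferior to methods that learn their features \citep{Ba93}. Under pairwise independence they limit all methods.

\section{Examples}\label{sec:ex}

We work in Setting A with $\pi_i=m/n$ for all $i$.

\subsection{Sparse regression}

Let $e_1,\dots,e_p\in\{-1,1\}^n$ be orthogonal covariates. Let $\Theta=\{\sum_jb_je_j:\sum_j|b_j|\le1\}$ and $\ell=\|\cdot\|_2^2$. Least squares over $\Theta$, applied to $\Yt$, has loss at most $2\max_j|\langle\Yt-\theta,e_j\rangle|$. With independent units, Bernstein's inequality bounds its risk by a multiple of $\sqrt{\log(2p)/m}$.

Here $\mathcal{Q}$ is the simplex $\{\tau\ge0:\sum_j\tau_j\le1\}$ in the first $p$ coordinates. Corollary~\ref{cor:ls} gives
\[
\Phi=\min(1,p/m).
\]
Under pairwise independence, uniformly consistent estimation is therefore possible if and only if $p=o(m)$.

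\subsection{Functions of bounded variation}

Let $\Theta=\{\theta\in[-1,1]^n:\sum_i|\theta_{i+1}-\theta_i|\le2\}$ and $\ell=\|\cdot\|_2^2$. Suppose for simplicity that $N=\sqrt m$ is an integer that divides $n$, and cut the units into $N$ equal consecutive blocks.

The indicator of a uniformly chosen block, with a random sign, satisfies \eqref{eq:adm}. Hence $\Phi\ge1/N$. Conversely, let $\xi$ be admissible. Its projection on the blockwise constant vectors has expected squared norm at most $N/m$, and the residual has squared norm at most $4/N$. Therefore
\[
m^{-1/2}\le\Phi\le5m^{-1/2}.
\]
With $m$ independent equispaced observations, $m^{-1/2}$ is the rate of linear smoothers, while thresholding attains $m^{-2/3}$ \citep{DJ98}.

\subsection{Linear classifiers}

Let the covariates be the $n=2^d$ points of $\{-1,1\}^d$, with $d$ odd. Let $\FF$ consist of the classifiers $\sign(b^{\top}x)$ that do not vanish on these points. With independent units, weighted empirical risk minimization has excess risk $O(\sqrt{d/m})$. We show that
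\begin{equation}\label{eq:half}
\Phi_{\FF}\ge\frac1{17\sqrt{\log m}}\qquad\text{for }3\le m\le e^{d/2}.
\end{equation}
By Theorem~\ref{thm:class}, every learner then has worst-case risk at least $c/\log m$ in this range.

Put $\omega=\sqrt{\log(m)/d}$, so that $\sin\omega\le\cos\omega$. Let $\xi(x)=\sin(\omega s^{\top}x)$, with $s$ uniform on $\{-1,1\}^d$. Periodic functions of this kind are also used in computational lower bounds \citep{DKR23}. Since $\xi$ is the imaginary part of $\prod_j(\cos\omega+\mathrm{i}s_jx_j\sin\omega)$, its Walsh coefficients are orthogonal as functions of $s$. They are bounded by $\cos^d\omega\le e^{-d\omega^2/2}=m^{-1/2}$. So $\xi$ is admissible.

In the rest of this example $\pi$ is the circle constant. Let $S$ be a sum of $d$ independent fair signs. As $S$ is odd, $\sign(S)=(2/\pi)\int_0^{\pi/2}\sin(Su)/\sin(u)\,du$. Testing $\xi$ against $\sign(s^{\top}x)$ gives
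\[
\Phi_{\FF}\ge\E\{\sign(S)\sin(\omega S)\}=\frac1\pi\int_0^{\pi/2}\frac{\cos^d(u-\omega)-\cos^d(u+\omega)}{\sin u}\,du .
\]
The integrand is nonnegative. On $[\omega,\omega+d^{-1/2}]$ its numerator is at least $1/2-m^{-2}\ge7/18$, and its denominator is at most $2\omega$. This proves \eqref{eq:half}.

\section{Conclusion and discussion}\label{sec:disc}

We have shown that, when only two moments of the missing mechanism are controlled, the oracle inequality of doubly-robust kernel machines describes the difficulty of the learning problem itself. Any uniform improvement by more than a constant factor in estimation must use an assumption on three or more indicators at a time.

The results have limits. The lower bounds concern the worst mechanism with given second-order probabilities, and particular designs, such as rejective sampling, allow faster rates. The known design of Setting B is tailored to the model and uses very rich strata. The optimal kernel solves a convex problem, but we do not claim that it can be computed efficiently for every model. We also do not know whether the logarithm in Theorem~\ref{thm:class}(b) is needed. It would be of interest to treat models that are not symmetric, and losses that are not affine in the response.

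\appendix
\section{Proofs of theoretical results}

We use the minimax theorem in the following form \citep{Si58}. Let a continuous function be convex in one argument on a convex set, and concave in the other on a compact convex set. Then the infimum in the first argument and the maximum in the second can be exchanged.

\subsection{Proof of Lemma~\ref{lem:dual}}

\begin{proof}
The matrix $G=K/(4\lambda n^2)$ ranges over all positive semidefinite matrices. Let $\mathcal{C}$ be the convex hull of $\{(vv^{\top},\ell(v)):v\in\Theta\}$, which is compact. Then
\[
\Phi=\inf_{G\succeq0}\ \max_{(\Sigma,r)\in\mathcal{C}}\ \big[r+\tr\{G(\Pi^{-1}-\Sigma)\}\big].
\]
The maximum is continuous in $G$ and is at least $\tr(G\Pi^{-1})$, so the infimum is attained. Exchanging the two operations gives $\Phi=\max\{r:(\Sigma,r)\in\mathcal{C},\ \Sigma\preceq\Pi^{-1}\}$. The points of $\mathcal{C}$ are the pairs $(\E\xi\xi^{\top},\E\ell(\xi))$ with $\xi$ finitely supported in $\Theta$. Multiplying $\xi$ by an independent fair sign changes neither entry. This proves the first claim.

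For the second, note that $\|Tv\|_{\HH}^2/(4\lambda)=\max_g\{\langle v,g\rangle-\lambda\|g\|_{\HH}^2\}$. Thus
\[
A(k,\lambda)=\max_{f\in\FF}\ \max_{v\in[-1,1]^n}\ \min_{g\in\HH}\ \{\langle v,f-g\rangle+\lambda\|g\|_{\HH}^2\}.
\]
Exchanging the two inner operations gives \eqref{eq:A2}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}

\begin{proof}
(a) Put $e=T(\Yt-\theta)$ and $F(g)=\lambda\|g\|_{\HH}^2+R_L(g)$. The function $\widehat f$ minimizes $F(g)-\langle e,g\rangle_{\HH}$, which is $\lambda\|g\|_{\HH}^2$ plus a convex function. Hence, for every $g\in\HH$,
\[
F(\widehat f)-F(g)\le\langle e,\widehat f-g\rangle_{\HH}-\lambda\|\widehat f-g\|_{\HH}^2\le\frac{\|e\|_{\HH}^2}{4\lambda}.
\]

(b) The point $T\widehat\theta$ is the projection of $T\Yt$ on the convex set $T\Theta$, which contains $T\theta$. So $\|T(\widehat\theta-\theta)\|_{\HH}^2\le Err$. The vector $v=(\widehat\theta-\theta)/2$ lies in $\Theta$. Therefore
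\[
\ell(\widehat\theta-\theta)\le4\ell(v)\le4A(k,\lambda)+\frac{\|Tv\|_{\HH}^2}{\lambda}\le4A(k,\lambda)+\frac{Err}{4\lambda}.
\]

(c) We have $\E(Err)=n^{-2}\tr\{K\Cov(\Yt)\}+\|T\beta\|_{\HH}^2$. Apply Lemma~\ref{lem:pseudo}.
\end{proof}

\subsection{Distributions with prescribed pairwise marginals}

Fix $p_1,\dots,p_n\in(0,1]$ and put $D=\diag(p_1,\dots,p_n)$. For $t\in[-1,1]^n$, let $P_t$ be the law of independent variables $Z_i\in\{-1,0,1\}$ with
\[
P_t(Z_i=\pm1)=p_i(1\pm t_i)/2 .
\]
Its density with respect to $P_0$ is $\prod_i(1+t_iZ_i)$.

Let $B$ be a symmetric matrix with zero diagonal. A law on $\{-1,0,1\}^n$ \emph{realizes} $B$ if, for all $i\ne j$, the pair $(Z_i,Z_j)$ has density $1+B_{ij}Z_iZ_j$ with respect to its law under $P_0$. A mixture of laws realizes the corresponding average of matrices.

For any $n\times n$ matrix $B$, let $\|B\|_*$ be the largest of the four numbers
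\[
\max_{i,j}|B_{ij}|,\quad \max_i\Big(\sum_jp_jB_{ij}^2\Big)^{1/2},\quad \max_j\Big(\sum_ip_iB_{ij}^2\Big)^{1/2},\quad \|D^{1/2}BD^{1/2}\|_{\rm op}.
\]

\begin{theorem}\label{thm:realize}
Every symmetric matrix $B$ with zero diagonal and $\|B\|_*\le1/192$ is realized by some law.
\end{theorem}

Correcting low-order correlations by mixing goes back to \citet{AGM03}. Their bound, and the sharper one of \citet{OZ18}, involve the sum of the absolute or squared correlations. These sums can be large in our application. When all $p_i=1$, a result like Theorem~\ref{thm:realize} follows from Gaussian rounding with the sine transform of \citet{Kr79}. The proof below works uniformly in the $p_i$. It uses a bounded version of conditionally linear sampling \citep{Qa03}.

\begin{proof}
We start with three properties of the norm.
\begin{enumerate}
\item[(N1)] Multiplying a matrix, on either side, by a diagonal matrix with entries in $[-s,s]$ multiplies its norm by at most $s$. In particular, passing to a block does not increase the norm.
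\item[(N2)] If $\|B\|_*\le b$ and $|C_{ij}|\le B_{ij}^2$ for all $i,j$, then $\|C\|_*\le b^2$.
\item[(N3)] If $0\preceq G\preceq sD^{-1}$ and $G_{ii}\le s$ for all $i$, then the off-diagonal part of $G$ has norm at most $s$.
\end{enumerate}
Property (N1) is immediate. In (N2) only the operator norm needs an argument. For Euclidean unit vectors $u$ and $v$,
\[
\Big|\sum_{i,j}u_iv_j\sqrt{p_ip_j}\,C_{ij}\Big|\le\Big(\sum_{i,j}u_i^2p_jB_{ij}^2\Big)^{1/2}\Big(\sum_{i,j}v_j^2p_iB_{ij}^2\Big)^{1/2}\le b^2 .
\]
In (N3), we have $|G_{ij}|\le s$ and $\sum_jp_jG_{ij}^2=(GDG)_{ii}\le sG_{ii}\le s^2$. The matrix $D^{1/2}GD^{1/2}$ and its diagonal both lie between $0$ and $sI$, so their difference has operator norm at most $s$.

\emph{Step 1: an approximate construction.} Let $B$ be symmetric with zero diagonal, and let $\|B\|_*\le b\le1$. Fix $S\subset\{1,\dots,n\}$ and draw $(Z_j)_{j\in S}$ as under $P_0$. For $i\notin S$ put
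\[
L_i=\sum_{j\in S}B_{ij}Z_j,\qquad t_i=\sin L_i .
\]
Given $(Z_j)_{j\in S}$, draw $(Z_i)_{i\notin S}$ as under $P_t$. By symmetry, $\E t_i=0$. We compute the pairwise laws.

Two indices in $S$ are independent, so the realized entry is zero.

For $i\notin S$ and $j\in S$, the density of the pair is $1+Z_i\E(t_i\mid Z_j)$. The variable $L_i-B_{ij}Z_j$ is symmetric and independent of $Z_j$. So the addition formula gives
\[
\E(t_i\mid Z_j)=Z_j\gamma_{ij}\sin B_{ij},\qquad \gamma_{ij}=\prod_{l\in S\setminus\{j\}}\{1-p_l(1-\cos B_{il})\}.
\]
Let $\gamma_i$ be the same product over all of $S$. The factor with index $l$ lies in $[1-p_lB_{il}^2/2,1]$. Hence $0\le1-\gamma_i\le b^2/2$ and $0\le\gamma_{ij}-\gamma_i\le B_{ij}^2/2$. It follows that the realized entry is
\[
\gamma_{ij}\sin B_{ij}=B_{ij}-(1-\gamma_i)B_{ij}+r_{ij},\qquad |r_{ij}|\le B_{ij}^2 .
\]
By (N1) and (N2), this block differs from the same block of $B$ by at most $3b^2/2$ in norm. The same holds for the transposed block.

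For distinct $i,l\notin S$, the realized entry is $G_{il}=\E t_it_l$. We have $G_{ii}\le\E L_i^2\le b^2$, and we claim that $G\preceq9b^2D^{-1}$. Let $u$ be a Euclidean unit vector and put $W=\sum_{i\notin S}u_i\sqrt{p_i}\,t_i$. Let $W_j$ be $W$ with $Z_j$ replaced by zero. The Efron--Stein inequality \citep[Theorem~3.1]{BLM13} gives $\Var W\le\sum_{j\in S}\E(W-W_j)^2$. With $\sigma$ an independent fair sign,
\[
\E(W-W_j)^2=p_j\,\E\Big(\sum_{i\notin S}u_i\sqrt{p_i}\,C_{ij}\Big)^2,
\]
where
\[
C_{ij}=\sigma\{\sin(L_i-B_{ij}Z_j+\sigma B_{ij})-\sin(L_i-B_{ij}Z_j)\}.
\]
The mean value theorem gives $|C_{ij}-B_{ij}\cos L_i|\le2B_{ij}^2$. By (N1) and (N2), $\|C\|_*\le b+2b^2\le3b$ for every outcome. Summing over $j$ inside the expectation gives $\Var W\le9b^2$, which is the claim. By (N3), the off-diagonal part of $G$ has norm at most $9b^2$.

Thus the law realizes a matrix within $12b^2$ of the matrix that keeps those entries of $B$ with exactly one index in $S$. Now average over a uniformly random $S$. Each pair is separated with probability $1/2$. We obtain a realizable matrix $R$ with
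\begin{equation}\label{eq:approx}
\|R-B/2\|_*\le12b^2 .
\end{equation}

\emph{Step 2: removing the error.} Take $b=1/48$. Let $\mathcal{B}$ be the set of symmetric matrices with zero diagonal and norm at most $1/96$. For $C\in\mathcal{B}$, apply \eqref{eq:approx} to $2C$. Since $12b^2=1/192$, we get $C=R_0+C_1/2$ with $R_0$ realizable and $C_1\in\mathcal{B}$. Iterating gives $C=\sum_{l\ge0}2^{-l}R_l$, with every $R_l$ realizable. So $C/2$ is realized by a mixture with weights $2^{-l-1}$.
\end{proof}

\begin{corollary}\label{cor:complete}
Let $t$ be a random vector with $\E t=0$, $|t_i|\le1/14$ and $\E tt^{\top}\preceq14^{-2}D^{-1}$. There is a law $Q$ such that, under $\frac12\E P_t+\frac12Q$, the $Z_i$ are pairwise independent and have the same marginal laws as under $P_0$.
\end{corollary}

\begin{proof}
The mixture $\E P_t$ realizes the off-diagonal part $B$ of $\E tt^{\top}$. By (N3), $\|B\|_*\le1/196$. Let $Q$ realize $-B$.
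\end{proof}

\subsection{Reduction to a Bayes problem}

Put $\delta=1/60$. A \emph{decoy pair} is a pair of finitely supported random vectors $(\theta,z)$ with entries in $[-\delta,\delta]$ such that
\[
\theta\in\Theta,\qquad \E(z\mid\theta)=\theta,\qquad \Cov(z\mid\theta)\preceq\delta^2\Pi^{-1}.
\]

\begin{lemma}\label{lem:reduce}
Let $\Lambda(\theta,a)\ge0$ be a loss on any set of actions $a$. Let $(\theta,z)$ be a decoy pair, and let $\rho=\inf_{a(\cdot)}\E\Lambda(\theta,a(z))$ be the Bayes risk when $z$ is observed. The minimax risk for $\Lambda$ is at least $\rho/2$ in Setting A, and at least $\rho/8$ in Setting B.
\end{lemma}

\begin{proof}
\emph{Setting A.} Take $p_i=2\pi_i$. Draw $(\theta,z)$. Given $(\theta,z)$, draw independent signs $Y_i$ with means $\theta_i$, and put
\[
t_i=\frac{z_i-\theta_i}{1+Y_i\theta_i}.
\]
Conditionally on $(\theta,Y)$, the vector $t$ has mean zero, its entries are bounded by $2\delta/(1-\delta)$, and its covariance is at most $2\delta^2(1-\delta)^{-2}D^{-1}$. So Corollary~\ref{cor:complete} applies conditionally and supplies a law $Q_{\theta,Y}$.

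Toss an independent fair coin. On heads draw $Z$ from $P_t$, and on tails draw it from $Q_{\theta,Y}$. Set $M_i=1$ if $Z_i=Y_i$, and $M_i=0$ otherwise. Given $(\theta,Y)$, the $M_i$ are pairwise independent with means $\pi_i$. Hence, for each value of $\theta$, the law of $(M,Y)$ belongs to Setting A.

Given $(\theta,z)$ and heads, the units are independent, and for $y=\pm1$,
\[
\prob(M_i=1,Y_i=y\mid\theta,z,\text{heads})=\frac{1+y\theta_i}{2}\,\pi_i\Big\{1+\frac{y(z_i-\theta_i)}{1+y\theta_i}\Big\}=\frac{\pi_i(1+yz_i)}2 .
\]
So, on heads, the law of the observed data depends on $(\theta,z)$ only through $z$. On this event any estimator is a randomized function of $z$, and its expected loss is at least $\rho$. Since $\Lambda\ge0$, its risk averaged over $\theta$ is at least $\rho/2$.

\emph{Setting B.} Here $\Pi=I$. Take $p_i=1/2$ and $t=2(z-\theta)$. Conditionally on $\theta$, Corollary~\ref{cor:complete} applies and supplies a law $Q_\theta$. Draw $Z$ from $P_t$ or from $Q_\theta$ according to a fair coin. Put $Y_i=Z_i$ if $Z_i\ne0$. Otherwise let $Y_i$ be an independently drawn sign with mean $2\theta_i$.

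Given $\theta$, the $Y_i$ are pairwise independent with means $\theta_i$. Given $(\theta,z)$ and heads, they are independent with means $t_i/2+\theta_i=z_i$. As before, every randomized rule satisfies
\begin{equation}\label{eq:single}
\E\Lambda(\theta,a(Y))\ge\rho/2 .
\end{equation}

The law of $Y$ depends on $\theta$, so we must still build a single design. Let $(\theta^j,Y^j)$, $j\le J$, be independent copies of $(\theta,Y)$. Call the outcome \emph{good} if each of the finitely many values of $(\theta,Y)$ has empirical frequency at least half of its probability. For large $J$ this has probability at least $1/2$. Fix values of $\theta^1,\dots,\theta^J$ given which it still has probability at least $1/2$.

Define $J$ candidate response surfaces by
\[
y_i^j(u)=1\ \text{ if }u_j\le(1+\theta_i^j)/2,\qquad y_i^j(u)=-1\ \text{ otherwise},\qquad u\in[0,1]^J .
\]
The stratum averages of $y^j$ are $\theta^j\in\Theta$. The design first draws $Y^1,\dots,Y^J$ independently, from their laws given the fixed $\theta^j$. It then draws the coordinates $U_{ij}$ independently. If $Y_i^j=1$, then $U_{ij}$ is uniform on $[0,(1+\theta_i^j)/2]$. Otherwise it is uniform on the rest of $[0,1]$.

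For each $j$, the variables $U_{1j},\dots,U_{nj}$ are uniform and pairwise independent. Different values of $j$ are independent. So $U_1,\dots,U_n$ are uniform on $[0,1]^J$ and pairwise independent, as required.

If the true surface is $y^j$, the data are $(U,Y^j)$. Given $U$, which determines all the $Y^j$, an estimator is a rule $a(\cdot)$ applied to $Y^j$. On a good outcome, its loss averaged over $j$ satisfies
\[
\frac1J\sum_{j=1}^J\Lambda(\theta^j,a(Y^j))\ge\frac12\cdot\frac\rho2
\]
by \eqref{eq:single}. Hence its largest risk over the $J$ surfaces is at least $\rho/8$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
By Theorem~\ref{thm:oracle} with $w=1$ and $\beta=0$,
\[
\E\,\ell(\widehat\theta-\theta)\le4A(k,\lambda)+\frac{5\kappa V(k)}{4\lambda}\le5\kappa\Phi
\]
for an optimal pair. This proves (a) and the upper bound in (b).

By Lemma~\ref{lem:dual}, there is an admissible $\xi$ with $\E\ell(\xi)=\Phi$. Let $\xi'$ be an independent copy. Then
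\begin{equation}\label{eq:decoy}
\theta=\delta\xi/2,\qquad z=\delta(\xi+\xi')/2
\end{equation}
is a decoy pair. Exchanging $\xi$ and $\xi'$ leaves $z$ unchanged, and $\ell$ is convex and even. So every rule $a=a(z)$ satisfies
\[
\E\ell(a-\theta)=\tfrac12\E\{\ell(a-\delta\xi/2)+\ell(a-\delta\xi'/2)\}\ge\E\ell\{\delta(\xi-\xi')/4\}\ge\E\ell(\delta\xi/4)\ge(\delta/4)^2\Phi .
\]
The second inequality is Jensen's inequality in $\xi'$. Now apply Lemma~\ref{lem:reduce}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:ls}}

\begin{proof}
Denote the stated maximum by $\Phi'$. If $\xi$ is admissible, then $\tau_j=\E\langle\xi,e_j\rangle^2$ defines a point of $\mathcal{Q}$, and $\tau_j\le1/m$ by \eqref{eq:adm}. Hence $\Phi\le\Phi'$.

Conversely, each $\tau\in\mathcal{Q}$ is the vector of second moments of the coefficients of a finitely supported random element of $\Theta$. Multiply its $j$th coefficient by an independent fair sign and by $\min\{1,(m\tau_j)^{-1/2}\}$. The result stays in $\Theta$, by convexity and orthosymmetry. Its coefficients are uncorrelated with variances $\min(\tau_j,1/m)$, so it is admissible. Hence $\Phi\ge\Phi'$.

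With the kernel $k=\sum_j\nu_je_j\otimes e_j$, the least-squares machine multiplies $\langle\Yt,e_j\rangle$ by $s_j=\nu_j/(\nu_j+2\lambda)$. Any $s\in[0,1)^n$ can be obtained in this way. By Lemma~\ref{lem:pseudo}, the risk on $\Theta$ is at most
\[
5\kappa\max_{\tau\in\mathcal{Q}}\sum_j\{(1-s_j)^2\tau_j+s_j^2/m\}.
\]
As in \citet{DLM90}, the sum has a saddle point $(s,\tau)$ on $[0,1]^n\times\mathcal{Q}$. At this point $s_j=m\tau_j/(1+m\tau_j)<1$, and the value is $\sum_j\tau_j/(1+m\tau_j)\le\Phi'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:class}}

\begin{proof}
(a) The proper learner has $\mathcal{E}\le\|\widehat\theta-\theta\|_{\FF}$, so Theorem~\ref{thm:main}(a) applies.

For the SVM, the function $t\mapsto\max(1,|t|)-\theta_it$ is $2$-Lipschitz. It equals $1-\theta_it$ on $[-1,1]$, and it does not increase when $t$ is clipped. Let $h$ be the clipped version of $\widehat f$. Then $2R(h)\le R_L(\widehat f)$, and $R_L(g)\le2R(f)+2\|f-g\|_1$ for all $f\in\FF$ and $g\in\HH$. Theorem~\ref{thm:oracle}(a) and \eqref{eq:A2} give $\mathcal{E}_+(h)\le A(k,\lambda)+Err/(8\lambda)$. Take expectations.

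For (b) and (c) we may assume that $\Phi_{\FF}>0$. Let $\xi$ be admissible with $\E\|\xi\|_{\FF}=\Phi_{\FF}$.

(b) Let $\xi_j$ be the average of $2^j$ independent copies of $\xi$. It is admissible. Put $g_j=\E\|\xi_j\|_{\FF}$, so that $g_0=\Phi_{\FF}$. Let $f$ maximize $\|f\|_2$ over $\FF$. The Euclidean unit vector in the direction of $f$, with a random sign, is admissible. So $\Phi_{\FF}\ge\|f\|_2/\sqrt n$. For $N=\lceil\log_2(4n)\rceil$ it follows that
\[
g_N\le\|f\|_2\,\E\|\xi_N\|_2\le2^{-N/2}\|f\|_2\le\Phi_{\FF}/2 .
\]
Hence $g_j-g_{j+1}\ge\Phi_{\FF}/(2N)$ for some $j<N$.

Use the decoy pair \eqref{eq:decoy} with $\xi_j$ in place of $\xi$. Then $\E\|\theta\|_{\FF}=\delta g_j/2$ and $\E(\theta\mid z)=z/2$. Every rule $h(z)\in\FF$ therefore has
\[
\E\langle\theta,h\rangle\le\E\|z/2\|_{\FF}=\delta g_{j+1}/2 .
\]
So its expected excess risk is at least $\delta\Phi_{\FF}/(8N)$. Apply Lemma~\ref{lem:reduce}.

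(c) Given $\xi$, let $\eta$ be a vector of independent signs with means $\xi_i$. Then $\E\eta=0$, and $\E\|\eta\|_{\FF}\ge\Phi_{\FF}$ by Jensen's inequality. The matrix $\Gamma=\E\eta\eta^{\top}$ has unit diagonal, and $\Gamma\preceq\Pi^{-1}+I\preceq2\Pi^{-1}$. By the Schur product theorem, its entrywise powers satisfy
\begin{equation}\label{eq:schur}
\Gamma^{\circ r}\preceq2\Pi^{-1}\circ\Gamma^{\circ(r-1)}=2\Pi^{-1},\qquad r\ge1 .
\end{equation}

Let $N$ be the smallest odd integer with $N\ge4/\Phi_{\FF}^2$. Since $\Phi_{\FF}\le1$, we have $N\le6/\Phi_{\FF}^2$. Let $\eta^1,\dots,\eta^N$ be independent copies of $\eta$, and let $\zeta_i=\sign(\sum_j\eta_i^j)$. Then $\E(\zeta\mid\eta^1)=\alpha\eta^1$, where
\[
\alpha=2^{-(N-1)}\binom{N-1}{(N-1)/2}\ge(2N)^{-1/2}.
\]

The majority function is odd. So $\zeta_i=\sum_Sb_S\prod_{j\in S}\eta_i^j$, where $S$ ranges over the subsets of odd size and $\sum_Sb_S^2=1$. Condition on $\eta^1$. The term $S=\{1\}$ is the conditional mean. The other terms are centered and mutually uncorrelated random vectors, because their sets $S\setminus\{1\}$ are nonempty and distinct. The term $S$ has covariance $b_S^2\Gamma^{\circ r}$ with $r=|S\setminus\{1\}|$, up to conjugation by a diagonal matrix of signs. By \eqref{eq:schur}, $\Cov(\zeta\mid\eta^1)\preceq2\Pi^{-1}$. Hence
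\[
\theta=\delta\alpha\eta^1/2,\qquad z=\delta\zeta/2
\]
is a decoy pair.

The vector $z$ is a symmetric function of $\eta^1,\dots,\eta^N$. So every rule $h(z)\in[-1,1]^n$ satisfies
\[
\E\langle\eta^1,h\rangle=\E\Big\langle\frac1N\sum_j\eta^j,h\Big\rangle\le\E\Big\|\frac1N\sum_j\eta^j\Big\|_1\le N^{-1/2}\le\frac{\Phi_{\FF}}2 .
\]
Therefore
\[
\E\,\mathcal{E}_+(h)\ge\E\,\mathcal{E}(h)\ge\frac{\delta\alpha\Phi_{\FF}}8\ge\frac{\delta\Phi_{\FF}^2}{8\sqrt{12}} .
\]
Apply Lemma~\ref{lem:reduce} with the loss $\mathcal{E}_+$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:width}}

\begin{proof}
Put $r=\lfloor m\rfloor$. We may assume that $r<n$. Let $(k,\lambda)$ be an optimal pair, and let $\nu_1\ge\dots\ge\nu_n$ be the eigenvalues of $K/n$. Their sum is $mV(k)$, so $\nu_{r+1}\le V(k)$. Let $P$ be the orthogonal projection on the first $r$ eigenvectors. For $g\in\HH$,
\[
\|g-Pg\|_1\le\|g-Pg\|_2\le\sqrt{V(k)}\,\|g\|_{\HH}\le\lambda\|g\|_{\HH}^2+\frac{V(k)}{4\lambda}.
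\]
Given $f\in\FF$, let $g$ attain the minimum in \eqref{eq:A2}. Then $\|f-Pg\|_1\le A(k,\lambda)+V(k)/(4\lambda)=\Phi_{\FF}$. The remaining claims follow from Theorems~\ref{thm:main} and~\ref{thm:class}.
\end{proof}

\end{document}
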